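# POINT FORCES IN THE MEASURE VALUED OPTIMAL CONTROL OF THE TWO-DIMENSIONAL STATIONARY NAVIER–STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an optimal measure valued control of the two-dimensional stationary Navier–Stokes system can contain a point force, that is, a Dirac mass. The target is assumed to be Hölder continuous, and the fixed forcing belongs to $W^{-1,s}$ with $s>2$. We prove that a control satisfying the first order optimality system has no Dirac mass in the interior of the control region, where its state is locally bounded and locally in $H^1$. On a $C^2$ edge of the region, convection changes the answer. Consider a local solution with regular state, and an edge point at which a single component of the control acts, normally to the edge. There is an isolated Dirac mass at this point if the normal strain of the adjoint state is less than $-3/4$, and none if it is greater. For every viscosity and every compact $C^2$ control domain, each alternative is realized by all global solutions for an open set of data. The known sufficient second order condition fails at these point forces.

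**Key words.** Navier–Stokes equations, measure valued controls, Dirac masses, regularity of optimal controls, second order conditions

**AMS subject classifications.** 35Q30, 49J52, 49K20, 49N60

## 1. Introduction

This paper is concerned with the structure of the solutions of the problem

$$
(\mathrm P)\qquad \min\ \mathcal J(y,u)=\frac12\int_\Omega|y-y_d|^2\,dx+\alpha\|u\|,
$$

where the pair $(y,u)$ is subject to

$$
\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f_0+u&\text{in }\Omega,\\ \operatorname{div}y=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma.\end{cases}\tag{1.1}
$$

The domain $\Omega\subset\mathbb R^2$ is bounded, its boundary $\Gamma$ is of class $C^2$, and $\nu,\alpha>0$. The control $u=(u_1,u_2)$ is a pair of finite Borel measures on a relatively closed set $\omega\subset\Omega$, extended by zero. Its norm is $\|u\|=|u_1|(\omega)+|u_2|(\omega)$. States are sought in $W_0^{1,p}(\Omega)$ for a fixed $p\in(4/3,2)$. Except in section 5.2, we assume that

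$$
f_0\in W^{-1,s}(\Omega),\quad s>2,\qquad y_d\in C^{0,\beta}(\bar\Omega),\quad 0<\beta<1.\tag{1.2}
$$

Problem (P) was introduced by Casas and Kunisch [6], who proved existence, first and second order optimality conditions, and stability estimates; see [7] for the evolutionary case. Measures are used to obtain controls with small support, and the extreme case is a point force $e\delta_a$ with $e\in\mathbb R^2$. The conditions in [6] confine the support to the set where the adjoint state reaches $\pm\alpha$, but they do not say whether point forces are ever optimal. In [9] such forces are imposed at prescribed locations. Our question is whether the optimization selects them by itself when the data and the control region are smooth.

The scalar theory suggests that it does not. For the Poisson equation with $\omega=\Omega$, Pieper and Vexler [12] proved that a bounded target gives a bounded optimal state and an optimal control in $H^{-1}(\Omega)$, which excludes atoms. The semilinear case is treated in [5]. These proofs rely on the maximum principle, which is not available for (1.1). In fact the corresponding statement is false for (P): Theorem 5.3 gives a bounded target whose optimal control is an interior point force.

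Under (1.2), the answer depends on the location. In the interior of $\omega$, no solution of the first order optimality system has an atom, and the state is locally in $L^\infty\cap H^1$ (Corollary 3.4). No smallness of the data is required. On a $C^2$ edge of $\omega$ with tangent $\tau$ and normal $n$, the relevant object is the matrix

$$
Q=\begin{pmatrix}1&2S_{\tau n}\\ 2S_{\tau n}&3+4S_{nn}\end{pmatrix},
$$

written in the basis $(\tau,n)$, where $S$ is the symmetric gradient of the adjoint state. If $Q$ is positive in the directions in which the control acts, the interior regularity persists (Theorem 3.3). If it is negative in the direction of an active component, then that component is locally a Dirac mass (Theorem 4.2). The latter statement concerns local solutions with a regular state, and it needs a nondegeneracy condition that is automatic for normal forces. For these forces the threshold is $S_{nn}=-3/4$.

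Both alternatives occur. For every $\nu$ and every compact $C^2$ control domain, we construct an open set of data, containing smooth divergence free targets, for which every globally optimal control is a single point force (Theorem 5.1). This cannot happen for the Stokes system. At such solutions the sufficient second order condition of [6] fails, and so does the quadratic growth on which the stability results of [6] rest. The second order theory for sums of Dirac masses in [13] does not apply either. It requires the state to be a $C^1$ function of the position of a mass, with values in the observation space, which is false here by Lemma 4.1.

Some of our arguments have antecedents. Bounding a potential first on a contact set and then everywhere is the strategy of [12] and of work on the biharmonic obstacle problem [3], [8]. The alternative between diffuse and atomic minimizers is known for interaction energies with a prescribed kernel [1], [4], and the second variation is used in [4] to isolate points of the support. In (P) the effective kernel depends on the solution and can change sign. The main difficulty is to identify its singular part with a bounded remainder, which is done in Theorem 2.7.

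We use the following notation.

- Scalar and vector valued function spaces are denoted by the same symbols, and $e_1,e_2$ is the canonical basis of $\mathbb R^2$.
- $W_q=\{y\in W_0^{1,q}(\Omega):\operatorname{div}y=0\}$ and $V=W_2$.
- $\partial^2_{h,\tau}g(x)=h^{-2}[g(x+h\tau)-2g(x)+g(x-h\tau)]$ for $h>0$ and $|\tau|=1$.
- $L_h(x)=\log\frac{R}{|x|+h}$ for $0\le h\le1$, where $R=1+\operatorname{diam}\Omega$. Thus $L_h\ge0$ on $\Omega-\Omega$.
- $\langle P\rangle$ is the mean of a function $P$ over the unit circle, and $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$.

## 2. Analysis of the optimality system

In this section we recall the optimality system and compute the singular part of the second differences of the adjoint state.

We shall repeatedly use [10, Theorem IV.6.1]. For $1<q<\infty$, the Stokes system in $\Omega$ with right-hand side in $W^{-1,q}(\Omega)$ and Dirichlet datum of zero total flux in $W^{1-1/q,q}(\Gamma)$ has a unique velocity in $W^{1,q}(\Omega)$. This velocity lies in $W^{2,q}(\Omega)$ if the right-hand side is in $L^q(\Omega)$ and the datum is zero. The corresponding estimates hold in both cases.

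We call $(y,u)$ feasible if $y\in W_p$ solves (1.1). By [6, Remark 2.5 and Theorem 3.1], every control has at least one state, (P) has a global solution, and feasible pairs satisfy

$$
\|y\|_{W_p}\le C\big(\|f_0\|_{W^{-1,p}}+\|u\|\big)\big(1+\|y\|_{L^4}\big).\tag{2.1}
$$

Since $W_p\subset L^4(\Omega)$ is compact, Lions' lemma turns bounds on $f_0$, $u$, and $\|y\|_{L^2}$ into a bound on $\|y\|_{W_p}$. The Stokes estimate with an exponent slightly less than $2$ also gives

$$
\|y\|_{L^q}\le C_q\big(\|f_0\|_{H^{-1}}+\|u\|+\|y\|_{L^4}^2\big)\qquad\forall q<\infty.\tag{2.2}
$$

As in [6], a state $\bar y$ is called *regular* if the system

$$
-\nu\Delta z+\operatorname{div}(\bar y\otimes z+z\otimes\bar y)+\nabla\mathfrak q=g\tag{2.3}
$$

has a unique velocity $z\in V$ for every $g\in H^{-1}(\Omega)$. In that case it has a unique velocity $z_g\in W_p$ for every $g\in W^{-1,p}(\Omega)$, and $g\mapsto z_g$ is continuous [6, Theorem 2.9]. Local solutions of (P) are understood with respect to the norms $\|y\|_{W_p}$ and $\|u\|$.

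**DEFINITION 2.1.** *A triple $(\bar y,\bar u,\bar\varphi)$ is called stationary if $(\bar y,\bar u)$ is feasible, $\bar\varphi\in W_{p'}$, and, for some pressure $\pi$,*

$$
-\nu\Delta\bar\varphi+\nabla\pi=A\bar y-y_d,\qquad A=I+2S,\quad S=\tfrac12(\nabla\bar\varphi+\nabla\bar\varphi^T),\tag{2.4}
$$

$$
|\bar\varphi_i|\le\alpha\ \text{ on }\omega,\qquad \operatorname{Supp}(\bar u_i^\pm)\subset\{x\in\omega:\bar\varphi_i(x)=\mp\alpha\},\qquad i=1,2.\tag{2.5}
$$

Equation (2.4) is the adjoint equation of [6], with $\bar y\cdot\bar\varphi$ absorbed in the pressure. Hence a local solution with regular state is part of a stationary triple [6, Theorem 3.7 and Corollary 3.8]. Since $\bar\varphi$ is continuous and vanishes on $\Gamma$, the supports of $\bar u_i^+$ and $\bar u_i^-$ are disjoint compact subsets of $\Omega$. We write $j(u)=\|u\|$ and denote its directional derivative by $j'(u;v)$.

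*Remark 2.2.* If $\omega=\Omega$, a standard argument shows that every local solution is part of a stationary triple, whether or not its state is regular. Write (1.1) as $\mathcal F(y,u)=0$ in $(W_{p'})^*$. The derivative in $y$ is a compact perturbation of the Stokes isomorphism, so $\mathcal F'=\mathcal F'(\bar y,\bar u)$ has closed range. An element of $W_{p'}$ annihilating this range annihilates all measures. Thus $\mathcal F'$ is surjective. By Lyusternik's theorem, the sublinear functional $(z,v)\mapsto(\bar y-y_d,z)_{L^2}+\alpha j'(\bar u;v)$ is nonnegative on $\ker\mathcal F'$. By the Hahn–Banach and closed range theorems, it dominates $\langle\mathcal F'(z,v),\bar\varphi\rangle$ for some $\bar\varphi\in W_{p'}$. Taking $v=0$ gives (2.4). Taking $z=0$ gives $-\bar\varphi/\alpha\in\partial j(\bar u)$, and hence (2.5) by [6, Proposition 3.5].

Because the nonlinearity is quadratic, the cost has an exact expansion. A matrix of the same form as $A$ plays an analogous role in Brenier's dual formulation of the Euler equations [2].

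**LEMMA 2.3.** *Let $(\bar y,\bar u,\bar\varphi)$ be stationary; here $y_d\in L^2(\Omega)$ suffices. For every feasible pair $(y,u)$,*

$$
\mathcal J(y,u)-\mathcal J(\bar y,\bar u)=\frac12\int_\Omega(y-\bar y)^TA(y-\bar y)\,dx+G(u),\qquad G(u)=\alpha\|u\|+\int_\omega\bar\varphi\,du\ge0.\tag{2.6}
$$

*Proof.* Set $w=y-\bar y$. Testing (2.4) with $w$ and the difference of the state equations with $\bar\varphi$, we get

$$
\int_\Omega(\bar y-y_d)\cdot w\,dx=\int_\Omega w^TSw\,dx+\int_\omega\bar\varphi\,d(u-\bar u).\tag{2.7}
$$

By (2.5), $G\ge0$ and $G(\bar u)=0$. It remains to expand the square in $\mathcal J$. ∎

Fix a smooth function $\chi$ on $[0,\infty)$ that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. For $\xi\ne0$ we write $\eta=\xi^\perp/|\xi|$.

**LEMMA 2.4.** *Let $P$ be a smooth, even, matrix valued function on the unit circle, let $l\in\{1,2\}$, and define $k$ by $\hat k(\xi)=\chi(|\xi|)^l|\xi|^{-2}P(\eta)$. Then $k$ is smooth outside the origin, decays rapidly together with its derivatives, and satisfies*

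$$
k(x)=\frac{\langle P\rangle}{2\pi}\log\frac1{|x|}+O(1)\ \text{ on bounded sets},\qquad|\nabla k(x)|\le\frac{C}{|x|(1+|x|)^2}.\tag{2.8}
$$

*Moreover, if $2<q\le\infty$ and $2/q<\gamma<1$, then for all $g\in L^q(\mathbb R^2)$ and $c,x\in\mathbb R^2$,*

$$
|\partial^2_{h,\tau}(k*g)(x)|\le C\,\big\||\cdot-x|^{-\gamma}(g-c)\big\|_{L^q(\mathbb R^2)},\tag{2.9}
$$

*with $C$ independent of $h$ and $\tau$.*

*Proof.* Put $\theta(r)=r(\chi^l)'(r)$ and define a Schwartz function $\Psi$ by $\hat\Psi=\theta(|\xi|)|\xi|^{-2}P(\eta)$. Since $\chi(r)^l=\int_1^\infty\theta(r/t)\,dt/t$, we have

$$
k(x)=\int_1^\infty\Psi(tx)\,\frac{dt}t,\qquad\Psi(0)=\frac{\langle P\rangle}{2\pi}\int_0^\infty\theta(r)\,\frac{dr}r=\frac{\langle P\rangle}{2\pi}.
$$

Smoothness, decay, and the gradient bound follow by differentiation. The expansion follows by splitting the integral at $t=1/|x|$.

The norm $\||\cdot|^\gamma\partial^2_{h,\tau}\Psi\|_{L^{q'}}$ is bounded uniformly in $h$ and $\tau$. For $h\le1$ this follows from Taylor's formula, and for $h\ge1$ the norm is at most $Ch^{\gamma-2}$. By scaling,

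$$
\big\||\cdot|^\gamma\partial^2_{h,\tau}k\big\|_{L^{q'}}\le C\int_1^\infty t^{2/q-\gamma}\,\frac{dt}t<\infty.
$$

Since $\partial^2_{h,\tau}k$ has zero integral, Hölder's inequality gives (2.9). ∎

Let $K$ be the kernel corresponding to $l=1$ and $P=\eta\otimes\eta$. It is even and symmetric, $K\in L^q(\mathbb R^2)$ for $1\le q<\infty$, and $\nabla K\in L^q(\mathbb R^2)$ for $1\le q<2$. Define a Schwartz function $\rho$ by $\hat\rho=1-\chi(|\xi|)$. For every compactly supported distribution $g$ there is a pressure $\pi$ such that

$$
-\Delta(K*g)+\nabla\pi=g-\rho*g,\qquad\operatorname{div}(K*g)=0.\tag{2.10}
$$

**LEMMA 2.5.** *If $(y,u)$ is feasible and $u$ has compact support in $\Omega$, then $y-\nu^{-1}K*u\in W^{1,r}(\Omega)$ for some $r>2$. For every stationary triple, $\bar\varphi\in W^{2,4}(\Omega)\subset C^{1,1/2}(\bar\Omega)$.*

*Proof.* By (2.10), the function $y-\nu^{-1}K*u\in W^{1,p}(\Omega)$ solves a Stokes system with right-hand side $f_0-\operatorname{div}(y\otimes y)+\rho*u$. This belongs to $W^{-1,r}(\Omega)$ for $r=\min\{s,p/(2-p)\}>2$. The boundary datum is the trace of a function that is smooth near $\Gamma$, so the first claim follows.

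By (2.2) and $A\in L^{p'}(\Omega)$, the right-hand side of (2.4) lies in $L^q(\Omega)$ for some $q>2$. Hence $\bar\varphi\in W^{2,q}(\Omega)$ and $A$ is bounded. The right-hand side then lies in $L^4(\Omega)$. ∎

Given a stationary triple, a point $b\in\Omega$, and a unit vector $\tau$, we set $n=\tau^\perp$ and

$$
Q(b,\tau)=8\big\langle(\eta\cdot n)^2\,(\eta^TA(b)\eta)\;\eta\otimes\eta\big\rangle.
$$

Write $\eta=\eta_\tau\tau+\eta_nn$, $S_{nn}=n^TS(b)n$, and $S_{\tau n}=\tau^TS(b)n$. Since $S$ has zero trace,

$$
\eta^TA(b)\eta=1+2S_{nn}(\eta_n^2-\eta_\tau^2)+4S_{\tau n}\eta_\tau\eta_n.
$$

The means of $\eta_\tau^2\eta_n^2$, $\eta_n^4$, $\eta_\tau^2\eta_n^4$, $\eta_\tau^4\eta_n^2$, $\eta_n^6$ are $\frac18,\frac38,\frac1{16},\frac1{16},\frac5{16}$. Therefore, for $e=e_\tau\tau+e_nn$,

$$
e^TQ(b,\tau)e=e_\tau^2+4S_{\tau n}e_\tau e_n+(3+4S_{nn})e_n^2.\tag{2.11}
$$

**LEMMA 2.6.** *The kernel $H_b=K*(A(b)K)$ satisfies*

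$$
\Big|\partial^2_{h,\tau}H_b(x)+\frac1{16\pi}Q(b,\tau)L_h(x)\Big|\le C|A(b)|
$$

*for $|x|\le\operatorname{diam}\Omega$ and $0<h\le1$, where $C$ depends only on $\Omega$ and $\chi$.*

*Proof.* The Fourier transform of $\partial_\tau^2H_b$ is $-\chi^2|\xi|^{-2}(\eta\cdot n)^2(\eta^TA(b)\eta)\,\eta\otimes\eta$. By (2.8),

$$
\partial_\tau^2H_b(x)=\frac1{16\pi}Q(b,\tau)\log|x|+O(|A(b)|)\qquad\text{for }|x|\le R.
$$

The remainder is uniform because the symbol is linear in $A(b)$ and polynomial in $n$. The function $H_b$ is of class $C^1$, and smooth outside the origin. Hence

$$
\partial^2_{h,\tau}H_b(x)=\int_{-1}^1(1-|t|)\,\partial^2_\tau H_b(x+th\tau)\,dt.
$$

Finally, $\int_{-1}^1(1-|t|)\log|x+th\tau|\,dt=\log(|x|+h)+O(1)$, as one sees by scaling to $h=1$. ∎

From now on, $c_\nu=1/(16\pi\nu^2)$.

**THEOREM 2.7.** *Let $(\bar y,\bar u,\bar\varphi)$ be stationary and let $D\subset\Omega$ be compact. There exist $C,h_0>0$ such that*

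$$
\big|\partial^2_{h,\tau}\bar\varphi(x)+c_\nu Q(x,\tau)(L_h*\bar u)(x)\big|\le C\qquad\forall x\in D,\ |\tau|=1,\ 0<h\le h_0.\tag{2.12}
$$

*Proof.* Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $D$, and set $g=\zeta(A\bar y-y_d)$. By (2.4) and (2.10), $\bar\varphi-\nu^{-1}K*g$ solves a Stokes system with smooth right-hand side near $D$. It is therefore smooth there, and it suffices to study $\nu^{-1}K*g$.

Put $Y=\nu^{-1}K*\bar u\in L^8(\mathbb R^2)$. For fixed $x\in D$ we split

$$
g=\zeta\big(A(\bar y-Y)-y_d\big)+\big(\zeta A-A(x)\big)Y+A(x)Y=g_1+g_2+g_3.
$$

By Lemma 2.5 and (1.2), $g_1$ is Hölder continuous in $\mathbb R^2$. Its contribution is bounded by (2.9) with $q=\infty$ and $c=g_1(x)$. Next, $|g_2|\le C|\cdot-x|^{1/2}|Y|$, so its contribution is bounded by (2.9) with $q=8$, $\gamma=1/2$, and $c=0$. Both bounds are uniform in $x$. Finally, $\nu^{-1}K*g_3=\nu^{-2}H_x*\bar u$, and Lemma 2.6 gives (2.12). ∎

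## 3. Regularity of stationary controls

Throughout this section, $(\bar y,\bar u,\bar\varphi)$ is a stationary triple. Neither optimality nor regularity of $\bar y$ is assumed.

**DEFINITION 3.1.** *A point $x_0\in\omega$ is an edge point if, in suitable Cartesian coordinates $(t_1,t_2)$, the set $\omega$ coincides near $x_0$ with $\{t_2\le g(t_1)\}$ or with $\{t_2=g(t_1)\}$, where $g$ is of class $C^2$ and $x_0$ lies on its graph. A tangent at an edge point is a unit tangent to this graph. At an interior point of $\omega$, every unit vector is called a tangent.*

In both cases a tangent $\tau_0$ at $x_0$ extends to a continuous unit field $\tau(x)$ such that

$$
\operatorname{dist}(x\pm h\tau(x),\omega)\le Ch^2\qquad\text{for all }x\in\omega\text{ near }x_0\text{ and all small }h.\tag{3.1}
$$

At an edge point we use the tangents to the translates of the graph in the $t_2$ direction.

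We say that $\bar u$ has *bounded potential near* $x_0$ if $L_0*(|\bar u_1|+|\bar u_2|)$ is bounded in a neighborhood of $x_0$. This always holds if $x_0\notin\operatorname{Supp}\bar u$.

**LEMMA 3.2.** *If $\bar u$ has bounded potential near $x_0$, then there is a ball $B$ centered at $x_0$ in which $\bar u$ has no atoms and*

$$
\bar u\in H^{-1}(B),\qquad\bar y\in L^\infty(B)\cap H^1(B),\qquad\bar\varphi\in W^{2,\infty}(B).
$$

*If the hypothesis holds at every point of $\operatorname{Supp}\bar u$, then $\bar u\in H^{-1}(\Omega)$ and $\bar y\in V\cap L^\infty(\Omega)$.*

*Proof.* An atom would make the potential unbounded. Let $0\le\zeta\le1$ be a cutoff function, equal to $1$ near $x_0$ and supported where the potential is bounded. The measures $\zeta\bar u_i^\pm$ have finite logarithmic energy, so they belong to $H^{-1}(\mathbb R^2)$. Thus $K*(\zeta\bar u)\in H^1(\mathbb R^2)$, and this function is bounded near $x_0$ by (2.8). Since $K*((1-\zeta)\bar u)$ is smooth near $x_0$, Lemma 2.5 gives the claim for $\bar y$.

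By (2.12), the second differences of $\bar\varphi$ are uniformly bounded near $x_0$, which gives the claim for $\bar\varphi$. For the last assertion we take $\zeta=1$ on $\operatorname{Supp}\bar u$. ∎

For $x_0\in\operatorname{Supp}\bar u$, let $I(x_0)=\{i:x_0\in\operatorname{Supp}\bar u_i\}$. If $i\in I(x_0)$, then $\sigma_i=-\bar\varphi_i(x_0)/\alpha\in\{-1,1\}$ is the sign of $\bar u_i$ near $x_0$. The directions in which the control acts form the cone

$$
N(x_0)=\Big\{\sum_{i\in I(x_0)}c_i\sigma_ie_i:\ c_i\ge0\Big\}.
$$

**THEOREM 3.3.** *Let $x_0\in\operatorname{Supp}\bar u$ be an interior point or an edge point of $\omega$. Assume that, for some tangent $\tau_0$ at $x_0$,*

$$
e^TQ(x_0,\tau_0)e>0\qquad\forall e\in N(x_0)\setminus\{0\}.\tag{3.2}
$$

*Then $\bar u$ has bounded potential near $x_0$.*

*Proof.* Indices range over $I(x_0)$. Take a closed ball $B\subset\Omega$ centered at $x_0$ in which (3.1) holds, $\sigma_i\bar u_i\ge0$, and the inactive component, if there is one, vanishes. Set

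$$
q_{ij}(x)=\sigma_i\sigma_j\,e_i^TQ(x,\tau(x))e_j.
$$

By (3.2), $q_{ii}(x_0)>0$. Put $d_i=q_{ii}(x_0)^{-1/2}$. If both components are active, (3.2) with $c_i=d_i$ gives $d_1d_2\,q_{12}(x_0)>-1$. After shrinking $B$, we therefore have constants $c>0$ and $\theta\in(0,1)$ such that

$$
q_{ii}\ge c,\qquad \max\{-q_{ij},0\}\,d_j\le\theta\,q_{ii}\,d_i\quad(i\ne j)\qquad\text{on }B\cap\omega.\tag{3.3}
$$

Choose a smooth function $0\le\zeta\le1$, supported in the interior of $B$ and equal to $1$ near $x_0$. Define

$$
\mu_i=\zeta\sigma_i\bar u_i\ge0,\qquad U_i^h=L_h*\mu_i,\qquad M_h=\max_i\sup_\Omega\frac{U_i^h}{d_i}.
$$

We have $U_i^h\ge0$ in $\Omega$, and $M_h$ is finite for $h>0$. The constants below do not depend on $h$, which is taken small.

Let $x\in\operatorname{Supp}\mu_i$. By (2.5), $\sigma_i\bar\varphi_i$ attains its minimum over $\omega$ at $x$. Since $\bar\varphi$ is Lipschitz, (3.1) yields $\sigma_i\partial^2_{h,\tau(x)}\bar\varphi_i(x)\ge-C$. Theorem 2.7 then gives

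$$
\sigma_i\,e_i^TQ(x,\tau(x))(L_h*\bar u)(x)\le C.
$$

We multiply by $\zeta(x)$ and use that $|\zeta(x)-\zeta(z)|L_h(x-z)$ is uniformly bounded. This gives $\sum_jq_{ij}(x)U_j^h(x)\le C$. By (3.3),

$$
U_i^h\le C+\theta d_iM_h\qquad\text{on }\operatorname{Supp}\mu_i.
$$

To extend the bound we use a classical argument of potential theory; see [11]. Given $x\in\Omega$, let $x'$ be a nearest point of $\operatorname{Supp}\mu_i$. Then $|x'-z|\le2|x-z|$ for all $z\in\operatorname{Supp}\mu_i$, and hence

$$
U_i^h(x)\le U_i^h(x')+\mu_i(\Omega)\log2.
$$

Consequently $M_h\le C+\theta M_h$, so $M_h\le C/(1-\theta)$. By monotone convergence, each $L_0*\mu_i$ is bounded in $\Omega$. Since $\zeta=1$ near $x_0$, the theorem follows. ∎

**COROLLARY 3.4.** *The control $\bar u$ has bounded potential near every interior point of $\omega$. If $\omega=\Omega$, then every local solution of* (P) *satisfies $\bar u\in H^{-1}(\Omega)$ and $\bar y\in V\cap L^\infty(\Omega)$, and $\bar u$ has no atoms.*

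*Proof.* Let $x_0\in\operatorname{Supp}\bar u$ be an interior point. If $I(x_0)=\{i\}$, we choose $\tau_0=e_i$. Then (2.11) gives $e_i^TQe_i=1$, whatever the value of $S(x_0)$. If $I(x_0)=\{1,2\}$, both components of $\bar\varphi$ have a local extremum at $x_0$. Hence $S(x_0)=0$ and $Q$ is positive definite. In both cases (3.2) holds. The last assertion follows from Remark 2.2 and Lemma 3.2. ∎

*Remark 3.5.* Let $|S|$ denote the spectral norm. From (2.11),

$$
\det Q=(1+2S_{nn})^2+2-4|S|^2.
$$

Thus an atom at an edge point $x_0$ requires $|S(x_0)|\ge1/\sqrt2$.

If the convective term is removed from (1.1), then (2.4) holds with $A=I$. The proofs above then apply with $Q=\operatorname{diag}(1,3)$. Hence, under (1.2), optimal controls of the Stokes system have no atoms at interior points or edge points.

## 4. Second order conditions and point forces

In this section $(\bar y,\bar u,\bar\varphi)$ is stationary and $\bar y$ is regular. For a pair of measures $v$ on $\omega$, we set

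$$
\ell(v)=\int_\omega\bar\varphi\,dv+\alpha j'(\bar u;v),\qquad F''v^2=\int_\Omega z_v^TAz_v\,dx.
$$

After an integration by parts, $F''$ is the second derivative in [6, (3.3)]. We need two facts from [6, Proposition 4.1 and Theorem 4.2]:

- The sublinear functional $\ell$ vanishes at $v$ if $v_i\ll|\bar u_i|$ for $i=1,2$.
- If $(\bar y,\bar u)$ is a local solution, then $F''v^2\ge0$ whenever $\ell(v)=0$.

For $a\in\operatorname{Supp}\bar u_i$, let $\mu_{i,a}^k$ be the restriction of $|\bar u_i|$ to the ball $B_{1/k}(a)$, normalized to have mass one. Then $\mu^k_{i,a}\to\delta_a$ in $W^{-1,p}(\Omega)$. Testing with $e_i(\mu_{i,a}^k-\mu_{i,b}^k)$ and passing to the limit, we find that local solutions satisfy

$$
F''\big[e_i(\delta_a-\delta_b)\big]^2\ge0\qquad\forall a,b\in\operatorname{Supp}\bar u_i.\tag{4.1}
$$

The next lemma evaluates this expression when the two points are close.

**LEMMA 4.1.** *Let $D\subset\omega$ be compact. Let $a,b\in D$ with $0<h=|a-b|\le1/2$, and set $\tau=(a-b)/h$ and $v=e(\delta_a-\delta_b)$, where $|e|=1$. Then*

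$$
\big|F''v^2-c_\nu\,e^TQ(b,\tau)e\;h^2|\log h|\big|\le Ch^2|\log h|^{1/2},\tag{4.2}
$$

$$
\big|\|z_v\|_{L^2}^2-c_\nu(e_\tau^2+3e_n^2)\,h^2|\log h|\big|\le Ch^2|\log h|^{1/2}.\tag{4.3}
$$

*The constant depends on the triple only through upper bounds for $\|A\|_{C^{0,1/2}(\bar\Omega)}$, for $\|\bar y\|_{L^q}$ with some $q=q(p)<\infty$, and for the norm of $g\mapsto z_g$ from $W^{-1,p}(\Omega)$ to $W_p$.*

*Proof.* Fix $r\in(p,2)$, define $q$ by $1/q=1/p-1/r$, and set $Z=\nu^{-1}K*v$. Since $\nabla K\in L^r(\mathbb R^2)$, we have $\|Z\|_{L^r}\le Ch$. By (2.8),

$$
|Z(x)|\le
\begin{cases}
Ch\,|x-b|^{-1}(1+|x-b|)^{-2}&\text{if }|x-b|\ge2h,\\[2pt]
C\Big(1+\Big|\log\dfrac{|x-a|}{|x-b|}\Big|\Big)&\text{if }|x-b|<2h.
\end{cases}
$$

It follows that

$$
\int_{\mathbb R^2}|Z|^2\,dx\le Ch^2|\log h|,\qquad\int_{\mathbb R^2}|x-b|^{1/2}|Z|^2\,dx\le Ch^2.\tag{4.4}
$$

Let $Z^0\in W_p$ solve the Stokes system with right-hand side $v$. By (2.10), $Z^0-Z$ solves a Stokes system with right-hand side $\rho*v$ and boundary datum $-Z|_\Gamma$. Both are $O(h)$ in $C^1$. Hence $\|Z^0-Z\|_{W^{1,p}(\Omega)}\le Ch$ and $\|Z^0\|_{L^r}\le Ch$.

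By (2.3), $z_v-Z^0=z_g$ with $g=-\operatorname{div}(\bar y\otimes Z^0+Z^0\otimes\bar y)$, and

$$
\|g\|_{W^{-1,p}}\le C\|\bar y\|_{L^q}\|Z^0\|_{L^r}\le Ch.
$$

Therefore $\|z_v-Z\|_{L^2(\Omega)}\le Ch$. The first bound in (4.4) allows us to replace $z_v$ by $Z$ in $F''v^2$. The second allows us to replace $A$ by $A(b)$ and $\Omega$ by $\mathbb R^2$. We obtain

$$
F''v^2=\int_{\mathbb R^2}Z^TA(b)Z\,dx+O\big(h^2|\log h|^{1/2}\big).
$$

Since $K$ is even and symmetric, the last integral equals

$$
\nu^{-2}e^T\big[2H_b(0)-H_b(h\tau)-H_b(-h\tau)\big]e=-\nu^{-2}h^2\,e^T\partial^2_{h,\tau}H_b(0)\,e.
$$

Lemma 2.6 gives (4.2). The same computation with $I$ in place of $A$ gives (4.3). ∎

**THEOREM 4.2.** *Let $(\bar y,\bar u)$ be a local solution of* (P) *with regular state. Let $x_0\in\operatorname{Supp}\bar u_i$ be an edge point with tangent $\tau$. Assume that $\omega$ is a curve near $x_0$ or that $\nabla\bar\varphi_i(x_0)\ne0$. If*

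$$
e_i^TQ(x_0,\tau)e_i<0,
$$

*then $\bar u_i$ coincides near $x_0$ with a nonzero multiple of $\delta_{x_0}$.*

*Proof.* By (2.5), $\nabla\bar\varphi_i$ vanishes at the points of $\operatorname{Supp}\bar u_i$ that are interior to $\omega$. Hence, near $x_0$, this support lies on the graph in Definition 3.1. Suppose that it contains points $a_k\ne x_0$ converging to $x_0$. Then $(a_k-x_0)/|a_k-x_0|\to\pm\tau$ along a subsequence. By (4.2), $F''[e_i(\delta_{a_k}-\delta_{x_0})]^2<0$ for large $k$, which contradicts (4.1). Thus $x_0$ is an isolated point of $\operatorname{Supp}\bar u_i$. ∎

Theorems 3.3 and 4.2 and formula (2.11) give the following criterion.

**COROLLARY 4.3.** *Let $(\bar y,\bar u)$ be a local solution with regular state, and let $x_0\in\operatorname{Supp}\bar u$ be an edge point with $I(x_0)=\{i\}$.*

1. *If $e_i$ is tangent to the edge at $x_0$, then $\bar u$ has bounded potential near $x_0$.*
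2. *If $e_i$ is normal and $\partial_i\bar\varphi_i(x_0)>-3/4$, then $\bar u$ has bounded potential near $x_0$.*
3. *If $e_i$ is normal and $\partial_i\bar\varphi_i(x_0)<-3/4$, then $\bar u=m\,e_i\delta_{x_0}$ near $x_0$, with $m\ne0$.*

*Remark 4.4.* The two theorems do not decide every case. They leave open $e_i^TQe_i=0$, and the case $e_i^TQe_i<0$ with $\nabla\bar\varphi_i(x_0)=0$ on the boundary of a control domain. They also leave open edge points where both components are active and (3.2) fails, although $e_i^TQe_i>0$ for $i=1,2$.

We now turn to the sufficient condition [6, (4.5)], which reads

$$
\exists\,\kappa_1,\kappa_2>0:\qquad F''v^2\ge\kappa_1\|z_v\|_{L^2}^2\quad\text{whenever }\ \ell(v)\le\kappa_2\|z_v\|_{L^2}.\tag{4.5}
$$

**THEOREM 4.5.** *If* (4.5) *holds, then $\bar u$ has bounded potential near every edge point. If, in addition, $\omega$ consists of interior points and edge points, then $\bar u\in H^{-1}(\Omega)$ and $\bar y\in V\cap L^\infty(\Omega)$.*

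*Proof.* Let $x_0\in\operatorname{Supp}\bar u$ be an edge point with tangent $\tau$, and let $e=\sum_ic_i\sigma_ie_i\in N(x_0)$ be a unit vector. Take a point $a$ on the edge with $h=|a-x_0|>0$ small, and set

$$
v=e(\delta_a-\delta_{x_0}),\qquad v^k=\sum_ic_i\sigma_ie_i(\delta_a-\mu^k_{i,x_0}).
$$

The properties of $\ell$ and the identities $\sigma_i\bar\varphi_i(x_0)=-\alpha$ give

$$
\ell(v^k)\le\ell(e\delta_a)\le\sum_ic_i\big(\sigma_i\bar\varphi_i(a)+\alpha\big)\le Ch.
$$

On the other hand, $\|z_{v^k}\|_{L^2}\to\|z_v\|_{L^2}\ge ch|\log h|^{1/2}$ by (4.3). So (4.5) applies to $v^k$ when $h$ is small and $k$ is large, and in the limit $F''v^2\ge\kappa_1\|z_v\|_{L^2}^2$. Dividing by $h^2|\log h|$ and letting $a\to x_0$, we get $e^TQ(x_0,\tau)e\ge\kappa_1$. The assertions follow from Theorem 3.3, Corollary 3.4, and Lemma 3.2. ∎

The quadratic growth [6, (4.6)], which is a consequence of (4.5), is also incompatible with a point force on an edge.

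**PROPOSITION 4.6.** *Assume that $\bar u$ has an atom at an edge point. Then, for every $\kappa>0$, there are feasible pairs $(y,u)$ arbitrarily close to $(\bar y,\bar u)$ in $W_p\times W^{-1,p}(\Omega)$ such that*

$$
\mathcal J(y,u)<\mathcal J(\bar y,\bar u)+\kappa\|y-\bar y\|_{L^2}^2.
$$

*Proof.* Let $x_0$ be this point, $m=\bar u(\{x_0\})\in\mathbb R^2\setminus\{0\}$, and $Q=Q(x_0,\tau)$ with $\tau$ tangent. By (3.1) there are points $a_\pm=x_0\pm h\tau+O(h^2)$ in $\omega$. Set $v_\pm=m(\delta_{a_\pm}-\delta_{x_0})$ and $u_\pm=\bar u+v_\pm$. Then $\|u_\pm\|\le\|\bar u\|$, and $v_\pm\to0$ in $W^{-1,p}(\Omega)$ as $h\to0$.

By [6, Theorem 2.10], there are associated states $\bar y+w_\pm$ with $w_\pm\to0$ in $W_p$. We have $w_\pm-z_{v_\pm}=z_g$, where $g=-\operatorname{div}(w_\pm\otimes w_\pm)$ and $\|g\|_{W^{-1,p}}\le C\|w_\pm\|_{W_p}\|w_\pm\|_{L^2}$. Hence $\|w_\pm-z_{v_\pm}\|_{L^2}=o(\|z_{v_\pm}\|_{L^2})$. From (2.6) and Lemma 4.1,

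$$
\sum_\pm\big[\mathcal J(\bar y+w_\pm,u_\pm)-\mathcal J(\bar y,\bar u)\big]\le c_\nu\,m^TQm\,h^2|\log h|+h^2\,m\cdot\partial^2_{h,\tau}\bar\varphi(x_0)+o(h^2|\log h|).
$$

Dominated convergence gives $(L_h*\bar u)(x_0)/|\log h|\to m$. By (2.12), the first two terms on the right therefore add up to $o(h^2|\log h|)$. Since $\|w_\pm\|_{L^2}^2\ge ch^2|\log h|$ by (4.3), one of the two pairs has the required property when $h$ is small. ∎

## 5. Existence of optimal point forces

We give two constructions. The first uses smooth targets and shows that global solutions occur on both sides of the threshold in Corollary 4.3. The second shows that Hölder continuity cannot be replaced by boundedness in Corollary 3.4.

### 5.1. Smooth targets

Let the compact set $\omega\subset\Omega$ be the closure of a nonempty $C^2$ domain. We place the origin at a point of $\omega$ with largest first coordinate. Then $\omega\subset\{x_1\le0\}$, and the origin is an edge point with normal $e_1$. Data $(f_0,y_d,\alpha)$ are taken in $W^{-1,s}(\Omega)\times C^{0,\beta}(\bar\Omega)\times(0,\infty)$.

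**THEOREM 5.1.** *Let $\nu>0$ and $\lambda>0$, $\lambda\ne3/4$. There exist a divergence free field $\varphi^0\in C_c^\infty(\Omega)$ with $\partial_1\varphi_1^0(0)=-\lambda$, numbers $0<\alpha_1<\alpha_0$, and an open set $\mathcal O$ of data such that*

$$
(0,\nu\Delta\varphi^0,\alpha)\in\mathcal O\qquad\forall\alpha\in(\alpha_1,\alpha_0)
$$

*and the following holds. For all data in $\mathcal O$, every global solution $(\bar y,\bar u)$ of* (P) *has a regular state, $\bar u_2=0$, and $\bar u_1$ is a nonzero positive measure supported in $\partial\omega$. Moreover:*

1. *If $\lambda<3/4$, then $\bar u$ has no atoms, $\bar u\in H^{-1}(\Omega)$, and $\bar y\in V\cap L^\infty(\Omega)$.*
2. *If $\lambda>3/4$, then $\bar u=m\,e_1\delta_a$ for some $m>0$ and $a\in\partial\omega$.*

*Proof.* We construct data for which the fluid at rest is the only global solution and the adjoint state reaches its bound at a single point of $\omega$. Then we perturb these data.

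*Step 1. Construction of $\varphi^0$.* Choose $\kappa>0$ with $\kappa(|x_1|+|x_2|+x_2^2)\le1/2$ on $\omega$, and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\omega$. Set

$$
\Phi=\operatorname{curl}\big(\zeta\,[-x_2+\kappa(x_2^3/3-x_1x_2)]\big).
$$

Near $\omega$ we have $\Phi=(-1+\kappa(x_2^2-x_1),\,\kappa x_2)$. Fix $\alpha_0>0$ such that $\alpha_0\kappa<\lambda$ and $4\alpha_0|\nabla\Phi|\le1$ in $\Omega$. Take $g_1,g_2\in C_c^\infty(\mathbb R)$ with

$$
0\le g_1\le1=g_1(0),\qquad g_2'(0)=\lambda-\alpha_0\kappa,\qquad g_2'\ge-\alpha_0\kappa/2.
$$

This is possible if the support of $g_2$ is long enough. For small $\varepsilon>0$, define

$$
\Theta=-\operatorname{curl}\big(x_1g_1(x_1)g_2(x_2)\big),\qquad\varphi^0(x)=\alpha_0\Phi(x)+\varepsilon\Theta(x/\varepsilon),\qquad y_d^0=\nu\Delta\varphi^0.
$$

Near $\omega$,

$$
\varphi_1^0(x)=-\alpha_0+\alpha_0\kappa(x_2^2-x_1)-x_1\,g_1(x_1/\varepsilon)\,g_2'(x_2/\varepsilon).
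$$

Hence $\varphi_1^0(0)=-\alpha_0$ and $\partial_1\varphi_1^0(0)=-\lambda$. Since $x_1\le0$ on $\omega$, for small $\varepsilon$ we also have

$$
-\alpha_0+\alpha_0\kappa\Big(\frac{|x_1|}2+x_2^2\Big)\le\varphi_1^0<0,\qquad|\varphi_2^0|<\alpha_0\qquad\text{on }\omega.\tag{5.1}
$$

Thus $(0,0,\varphi^0)$ is stationary for the data $(0,y_d^0,\alpha_0)$.

*Step 2. The pair $(0,0)$ is the only global solution for these data if $\varepsilon$ is small.* In this step, constants do not depend on $\varepsilon$. By scaling, $\|y_d^0\|_{L^2}\le C$. The matrix $A$ associated with $\varphi^0$ satisfies $|A|\le C$ in $\Omega$, and $A\ge\frac12I$ outside a set $E_\varepsilon$ of area at most $C\varepsilon^2$.

Let $(y,u)$ be feasible with $\mathcal J(y,u)\le\mathcal J(0,0)$. Then $\|y\|_{L^2}+\|u\|\le C$. Consequently $\|y\|_{W_p}\le C$, and (2.1) gives $\|y\|_{L^4}\le C\|u\|$. By (2.7), $|\int_\omega\varphi^0\,du|\le C\|y\|_{L^2}$, so

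$$
\alpha_0\|u\|\le G(u)+C\|y\|_{L^2}.
$$

Since $0\le G(u)\le C$, it follows that

$$
\int_{E_\varepsilon}|y|^2\,dx\le C\varepsilon\|y\|_{L^4}^2\le C\varepsilon\|u\|^2\le C\varepsilon\big(G(u)+\|y\|_{L^2}^2\big).
$$

Lemma 2.3 now yields

$$
0\ge\frac14\|y\|_{L^2}^2+G(u)-C\varepsilon\big(G(u)+\|y\|_{L^2}^2\big).
$$

We fix $\varepsilon$ with $C\varepsilon<1/4$. Then $y=0$ and $G(u)=0$, and hence $u=0$.

*Step 3. Convergence of solutions for nearby data.* Let $(f_k,y_{d,k},\alpha_k)\to(0,y_d^0,\alpha_0)$, and let $(y_k,u_k)$ be global solutions of the corresponding problems, whose costs we denote by $\mathcal J_k$. By Lemma 2.5, the states associated with the zero control lie in $V$. By the energy estimate, they tend to zero in $V$. Comparison with them gives

$$
\limsup_{k\to\infty}\mathcal J_k(y_k,u_k)\le\tfrac12\|y_d^0\|_{L^2}^2.\tag{5.2}
$$

Hence $\|u_k\|$ and $\|y_k\|_{W_p}$ are bounded. Because $W_p\subset L^4(\Omega)$ is compact, every weak$^*$ limit point is feasible for $f_0=0$. By (5.2) and Step 2, it equals $(0,0)$. Thus $y_k\to0$ in $L^4(\Omega)$, and (5.2) then implies $\|u_k\|\to0$. By (2.2), $y_k\to0$ in $L^q(\Omega)$ for all $q<\infty$.

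The operators $z\mapsto\operatorname{div}(y_k\otimes z+z\otimes y_k)$ therefore tend to zero in norm, both from $V$ to $H^{-1}(\Omega)$ and from $W_p$ to $W^{-1,p}(\Omega)$. For large $k$, the states $y_k$ are thus regular, and the solution operators of (2.3) are uniformly bounded. By (2.4), the adjoint states $\varphi_k\in W^{2,4}(\Omega)$ satisfy

$$
\|\varphi_k-\varphi^0\|_{W^{2,4}}\le C\big(1+\|\varphi_k\|_{W^{2,4}}\big)\|y_k\|_{L^4}+C\|y_{d,k}-y_d^0\|_{L^4}.\tag{5.3}
$$

Hence $\varphi_k\to\varphi^0$ in $C^{1,1/2}(\bar\Omega)$.

*Step 4. Structure of the controls.* By (5.1) and (2.5), $u_{k,2}=0$ and $u_{k,1}\ge0$ for large $k$. Moreover, $\operatorname{Supp}u_{k,1}$ is eventually contained in any given neighborhood of the origin. Since $\nabla\varphi_1^0(0)\ne0$, it eventually lies in $\partial\omega$. By (2.11), the matrices $Q_k$ associated with $\varphi_k$ satisfy

$$
e_1^TQ_k(x,\tau)e_1\to3-4\lambda\qquad\text{as }k\to\infty,\ x\to0,\ \tau\to\pm e_2.
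$$

If $\lambda<3/4$, then Theorem 3.3 applies at every point of the support for large $k$, and Lemma 3.2 gives assertion 1.

Let $\lambda>3/4$, and suppose that $\operatorname{Supp}u_{k,1}$ contains two distinct points $a_k,b_k$ for infinitely many $k$. They tend to the origin along $\partial\omega$, so $(a_k-b_k)/|a_k-b_k|\to\pm e_2$ along a subsequence. By Step 3, the constant in (4.2) is independent of $k$. Hence (4.2) contradicts (4.1) for large $k$, and the support contains at most one point.

The sequences were arbitrary. Therefore there is an open neighborhood $\mathcal O_0$ of $(0,y_d^0,\alpha_0)$ in which all conclusions hold, except that $\bar u$ may vanish.

*Step 5. Exclusion of the zero control.* Choose $\alpha_1\in(0,\alpha_0)$ such that $(0,y_d^0,\alpha)\in\mathcal O_0$ for all $\alpha\in(\alpha_1,\alpha_0)$, and fix such an $\alpha$. Suppose that data in $\mathcal O_0$ converging to $(0,y_d^0,\alpha)$ have global solutions of the form $(y_k,0)$. Then $y_k\to0$ in $V$, and (5.3) gives $\varphi_k\to\varphi^0$ uniformly. By (2.5), $\alpha_0=|\varphi_1^0(0)|\le\alpha$, which is false.

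Each point $(0,y_d^0,\alpha)$ thus has an open neighborhood in $\mathcal O_0$ in which all optimal controls are nonzero. We let $\mathcal O$ be the union of these neighborhoods. ∎

*Remark 5.2.* Let $\lambda>3/4$. By Theorem 4.5 and Proposition 4.6, both (4.5) and the quadratic growth [6, (4.6)] fail at every global solution, for all data in $\mathcal O$. Hence they cannot be restored by a small perturbation of the data within the class (1.2). For the same data, the optimal controls of the Stokes system have no atoms, by Remark 3.5. These point forces are therefore due to convection.

### 5.2. Bounded targets

Here we drop the Hölder continuity of $y_d$. The construction uses the fact that the logarithmic part of the velocity generated by a point force is a gradient, up to a bounded field.

**THEOREM 5.3.** *Let $f_0=0$ and $m>0$, and let $x_0$ be an interior point of $\omega$. There exist $\alpha>0$ and $y_d\in L^\infty(\Omega)$ such that* (P) *has a unique global solution, and its control is $\bar u=m\,e_1\delta_{x_0}$.*

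*Proof.* We may assume that $x_0=0$. Choose $g_1,g_2\in C_c^\infty(\mathbb R)$, with supports close to $0$, such that

$$
g_1(0)=g_2'(0)=1,\qquad g_2(0)=0,\qquad|g_1(t)|<1\ \text{ and }\ |g_2'(t)|<1\ \text{ for }t\ne0.
$$

Replacing $g_2$ by $\varepsilon g_2(\cdot/\varepsilon)$, we may also assume $\|g_1'\|_\infty\|g_2\|_\infty<1$. The field $\Phi=-\operatorname{curl}(g_1(x_1)g_2(x_2))\in C_c^\infty(\Omega)$ satisfies

$$
\Phi_1(0)=-1,\qquad|\Phi_1|<1\ \text{ in }\Omega\setminus\{0\},\qquad|\Phi_2|<1\ \text{ in }\Omega,\qquad\nabla\Phi(0)=0.
$$

Take $\alpha>0$ with $4\alpha|\nabla\Phi|\le1$, and put $\bar\varphi=\alpha\Phi$. Then $A\ge\frac12I$ and $|A(x)-I|\le C|x|$.

Let $\bar y$ be a state associated with $\bar u=m\,e_1\delta_0$. By (2.8) and the first assertion of Lemma 2.5,

$$
\bar y(x)=-\frac m{4\pi\nu}\log|x|\;e_1+O(1)\qquad\text{in }\Omega.
$$

Therefore the target

$$
y_d=A\bar y+\nu\Delta\bar\varphi+\frac m{4\pi\nu}\nabla\big(x_1\log|x|\big)
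$$

is bounded, and $(\bar y,\bar u,\bar\varphi)$ is stationary for it. By Lemma 2.3, $(\bar y,\bar u)$ is a global solution, and any global solution $(y,u)$ satisfies $y=\bar y$ and $G(u)=0$. The last identity forces $u=m'e_1\delta_0$ with $m'\ge0$, and equality of the costs gives $m'=m$. ∎

## REFERENCES

[1] D. Balagué, J. A. Carrillo, T. Laurent, and G. Raoul, *Dimensionality of local minimizers of the interaction energy*, Arch. Ration. Mech. Anal., 209 (2013), pp. 1055–1088.

[2] Y. Brenier, *The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem*, Comm. Math. Phys., 364 (2018), pp. 579–605.

[3] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151–184.

[4] J. A. Carrillo, A. Figalli, and F. S. Patacchini, *Geometry of minimizers for the interaction energy with mildly repulsive potentials*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 34 (2017), pp. 1299–1308.

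[5] E. Casas and K. Kunisch, *Optimal control of semilinear elliptic equations in measure spaces*, SIAM J. Control Optim., 52 (2014), pp. 339–364.

[6] E. Casas and K. Kunisch, *Optimal control of the two-dimensional stationary Navier–Stokes equations with measure valued controls*, SIAM J. Control Optim., 57 (2019), pp. 1328–1354.

[7] E. Casas and K. Kunisch, *Optimal control of the 2D evolutionary Navier–Stokes equations with measure valued controls*, arXiv:2007.03991.

[8] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math., 9 (1973), pp. 91–103.

[9] F. Fuica, F. Lepe, E. Otárola, and D. Quero, *An optimal control problem for the Navier–Stokes equations with point sources*, arXiv:2112.15061.

[10] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, New York, 2011.

[11] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, Berlin, 1972.

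[12] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[13] G. Wachsmuth and D. Walter, *No-gap second-order conditions for minimization problems in spaces of measures*, arXiv:2403.12001.
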